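# Optimal Long-Run Measurement Times for an Integrated Brownian Motion, and the Optimal Order of Nearly Equal Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A target whose velocity is a Brownian motion is tracked by a Kalman filter from $n$ noisy measures of its position. The cost is the integral of the position variance. At every sampling rate and noise level, identical sensors used at regular instants are proved optimal among all schedules and all sets of $n$ sensors with the same total precision, up to an additive constant independent of $n$. In particular, uniform staggering is the only optimal periodic pattern of identical sensors. The order of the measures is then optimized for sensors whose variances are sufficiently close. Sorting them by quality, with explicitly characterized gaps, is optimal up to an additive constant, whereas alternating two types of sensors causes a loss proportional to $n$.

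## I. Introduction

An observer who can afford a limited number of measures, made by devices of unequal accuracy, has to decide when to measure and in which order to use the devices. It is natural to spread the measures evenly and to let the devices take turns. Both rules are examined here for the white noise acceleration model of target tracking.

### A. Previous work

Aksenov, Amblard, Michel and Jutten [1] find the optimal instants of one or two measures of a scalar Brownian motion. They ask about larger numbers of measures, a variable order, and more complex processes. Bourrier et al. [2] study the delays between periodic sensors experimentally. For a scalar process in discrete time with costly noisy measures, Dance and Silander [3] prove that threshold policies are optimal.

The closest work for a moving target is that of Niu, Varshney, Mehrotra and Mohan [4], whose criterion is the time-averaged error variance. They prove that uniformly staggered identical sensors do better than synchronous ones. That uniform staggering is the *best* pattern is a numerical finding of [4], where unequal sensors are also treated numerically.

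In higher dimension, regular sampling is known to be optimal when the whole state is measured [5], or when the sampler may process the continuous output between samples [6]. The cost then splits into one term per gap. With noisy samples of the position, each gap affects all later ones. The information form of the filter gives lower bounds in such problems [7], [8], but these bounds replace the measures by their rates and do not distinguish between patterns.

### B. Contributions of the paper

Theorem 1 proves the optimality of regular sampling for the position variance, with a quadratic penalty for irregular gaps. Competing schedules need not be periodic, and the noise level is arbitrary. For this model and criterion, it establishes the finding of [4] for any number of sensors.

Theorem 2 solves the joint choice of instants and order for sensors of nearly equal variances, up to a constant independent of $n$. It shows that such sensors should not take turns.

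The proofs use storage functions [9], in the way they are used to certify steady operation in economic control [10]. The main work is to construct these functions and verify the required inequalities.

Section II describes the model. Section III treats the instants and Section IV the order.

## II. Model Description and Optimization Objective

### A. The model of integrated Brownian motion

The velocity $\dot\theta$ is a Brownian motion, whose intensity is set to $1$ by rescaling $\theta$. At instants $0\le t_1\le\dots\le t_n\le T$, sensor $k$ returns $\theta(t_k)$ plus a centered Gaussian noise of variance $v_k>0$. Its *precision* is $1/v_k$. The initial state is Gaussian with a fixed covariance $P_0\succ0$. The initial state and all noises are independent.

Write $P=\begin{pmatrix}a&b\\ b&c\end{pmatrix}$ for the error covariance of the Kalman estimate of $(\theta,\dot\theta)$. Measure $k$ adds $1/v_k$ to the entry $(1,1)$ of $P^{-1}$. Between measures,
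$$\dot a=2b,\qquad \dot b=c,\qquad \dot c=1. \tag{1}$$
A gap of length $\tau$ therefore turns a covariance $B$ into $A=F_\tau BF_\tau^\top+Q_\tau$, and the integral of $a$ over it is $\tau^4/12+\operatorname{tr}(M_\tau B)$, where
$$F_\tau=\begin{pmatrix}1&\tau\\0&1\end{pmatrix},\quad Q_\tau=\begin{pmatrix}\tau^3/3&\tau^2/2\\ \tau^2/2&\tau\end{pmatrix},\quad M_\tau=\begin{pmatrix}\tau&\tau^2/2\\ \tau^2/2&\tau^3/3\end{pmatrix}.$$

Set $t_0=0$, $t_{n+1}=T$ and $\tau_k=t_{k+1}-t_k$. Gap $k$ starts with covariance $B_k$ and ends with covariance $A_{k+1}$. In particular, $B_0=P_0$.

### B. The optimization criterion and the regular schedule

As in [1], the cost is the integrated variance of the measured quantity:
$$J=\int_0^T a(t)\,dt.$$

For a period $h>0$ and a variance $v>0$, put
$$s=\Big(\frac{h^2}3+\sqrt{4hv+\frac{h^4}{12}}\Big)^{1/2},\qquad \mu(h,v)=\frac{s^3}2-\frac{sh^2}{12}.$$
The steady state of the regular schedule is classical [11], and can be checked by substitution. The covariances before a measure (sign $+$) and after it (sign $-$) are
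$$A^*,B^*=\begin{pmatrix}sb_\pm&b_\pm\\ b_\pm&s\pm h/2\end{pmatrix},\qquad b_\pm=\frac{s^2}2+\frac{h^2}{12}\pm\frac{sh}2. \tag{2}$$
The mean of $a$ over a period is $\mu(h,v)$.

The sampled system is observable and $Q_h\succ0$. Hence the Riccati iteration converges exponentially to this steady state from any $P_0$, and its derivative there has spectral radius below $1$ [12].

### C. Notation

In all proofs, time is rescaled so that $h=1$, which replaces $v$ by $v/h^3$. The remaining parameter is
$$w=6s^2=2+\sqrt{3+144v}>2+\sqrt3 .$$
The following abbreviations are used:
$$\kappa=w-2,\quad V=w^2-4w+1=144v,\quad r=\frac{7w+1}{w\kappa},\quad g=\frac{3w^2-5w-1-1/w}4 .$$
Define two numbers and a symmetric matrix $\Gamma$ by
$$\lambda=\frac s{48}(7w+5+3r),\qquad G=\frac s{48}(16+4r),$$
$$\Gamma_{11}=\frac{v^2(3w-1)}{2s\kappa},\qquad \Gamma_{12}=\frac{s^2v}2,\qquad \Gamma_{22}=\frac{sg}{144}.$$
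They act as prices of time, of a measure and of precision, respectively. Direct calculation gives
$$\lambda=\partial_h(h\mu)=\mu+G+\Gamma_{11}/v, \tag{3}$$
$$\eta:=\frac{\Gamma_{11}\Gamma_{22}}{\Gamma_{12}^2}=1+\frac18\Big(1+\frac1{w\kappa}\Big)\Big(1+\frac1{w^2}\Big)\in\Big[\frac98,\frac76\Big]. \tag{4}$$
In particular, $\Gamma\succ0$. Put $\zeta=\Gamma_{12}/\Gamma_{22}=sV/(2g)$ and $U(P)=\operatorname{tr}(\Gamma P^{-1})$.

The letters $\alpha$ and $C$ denote positive constants that depend only on $h,v,P_0$ and may change from line to line.

## III. The Optimal Instants of Measure

### A. Overview of the results

**Theorem 1.** *Fix $h,v>0$ and $P_0\succ0$. There are $\alpha,C>0$ such that, for every $n$, for $T=nh$, for all variances with $\sum_k1/v_k\le n/v$ and for all instants,*
$$J\ \ge\ T\mu(h,v)+\alpha\sum_{k=0}^n(\tau_k-h)^2-C .$$
*The choice $v_k=v$, $t_k=kh$ gives $J\le T\mu(h,v)+C$.*

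**Corollary 1.** *Suppose that all sensors have variance $v$.*

1. *For $T=nh$, every optimal schedule satisfies $\sum_k(\tau_k-h)^2\le 2C/\alpha$, whatever $n$ is.*
2. *If each of $N$ sensors measures with period $Nh$, the long-run mean variance is minimal if and only if they are uniformly staggered.*

The first statement compares the two bounds of Theorem 1. The second follows by dividing them by $T$ and letting $n$ grow.

The choice of criterion matters. Take exact sensors and $h=1$, and replace $a$ by the error variance of $\theta-\dot\theta$. If $c$ is the velocity variance after a measure, the next gap costs
$$\frac c3\big(1+(\tau-1)^3\big)+\frac{(\tau-1)^4-1}{12}+\frac\tau3,$$
and $c$ becomes $\tau/3-\tau^2/(36c+12\tau)$. This map is concave, and its Hessian degenerates only along rays. When the gaps alternate between $1\pm\varepsilon$, the value of $c$ moves by $\mp\varepsilon/4$ to first order. Its mean thus decreases at order $\varepsilon^2$, while the other terms of the mean cost change by $O(\varepsilon^4)$. Regular sampling is not optimal for that criterion.

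### B. Strategy of proof

The excess cost is split into one term per gap, and each term is shown to be nonnegative. Very precise measures taken almost simultaneously need separate accounting.

Call gap $k$ *exceptional* if $w\le4$ and $\tau_k<2/7$. Let $\chi_{k+1}=0$ in that case and $\chi_{k+1}=1$ otherwise, with $\chi_0=1$. With $H=19.7\,s/48$, define
$$R_k=\int_{t_k}^{t_{k+1}}(a-\lambda)\,dt+G+\chi_k\big(U(B_k)-H\big)-\chi_{k+1}\big(U(A_{k+1})-H\big).$$
Since $U(B_k)-U(A_k)=\Gamma_{11}/v_k$, summation gives
$$\sum_{k=0}^nR_k\le J-\lambda T+(n+1)G+\sum_{k=1}^n\frac{\Gamma_{11}}{v_k}+U(P_0). \tag{5}$$

Put $d_k=|\tau_k-1|+\|B_k-B^*\|$ if $\chi_k=\chi_{k+1}=1$, and $d_k=\infty$ otherwise.

**Proposition 1.** *For all instants and variances:*

1. *$R_k\ge\alpha(\tau_k-1)^2$.*
2. *For each $\delta>0$ there is $\alpha_\delta>0$, depending only on $\delta$ and $v$, such that $d_k>\delta$ implies $R_k\ge\alpha_\delta(1+\tau_k)$.*

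*Proof of Theorem 1.* By (3), the right side of (5) is at most $J-n\mu+G+U(P_0)$. Part 1 of Proposition 1 gives the lower bound. The upper bound follows from exponential convergence to (2). ∎

The rest of this section proves Proposition 1. When $\chi_k=\chi_{k+1}=1$, one has $R_k=\psi(B_k,\tau_k)-\lambda\tau_k+G$, where
$$\psi(B,\tau)=\frac{\tau^4}{12}+\operatorname{tr}(M_\tau B)+U(B)-U(F_\tau BF_\tau^\top+Q_\tau).$$

**Lemma 1.** *Let $\tau>0$, and let $K,Y$ be matrices with $\Gamma\succeq K\Gamma K^\top+YM_\tau Y^\top$. Then, for all $B\succ0$,*
$$\psi(B,\tau)\ge\frac{\tau^4}{12}+2\operatorname{tr}(YM_\tau)-\mathcal E+\operatorname{tr}\big[M_\tau(B-Y)^\top B^{-1}(B-Y)\big], \tag{6}$$
*where $\mathcal E=\operatorname{tr}[\Gamma(I-F_\tau K)^\top Q_\tau^{-1}(I-F_\tau K)]$.*

*Proof.* For $A=F_\tau BF_\tau^\top+Q_\tau$ and any vector $x$,
$$x^\top A^{-1}x=\min_y\ \big[y^\top B^{-1}y+(x-F_\tau y)^\top Q_\tau^{-1}(x-F_\tau y)\big].$$
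The choice $y=Kx$ gives $U(B)-U(A)\ge\operatorname{tr}(B^{-1}YM_\tau Y^\top)-\mathcal E$. Completing the square gives (6). ∎

Four regimes are distinguished, each with two thresholds.

| Regime | $w$ | $\tau'$ | $\tau''$ |
|---|---|---|---|
| 1 | $(2+\sqrt3,\,4]$ | $2/7$ | $0.55$ |
| 2 | $(4,\,4.1]$ | $0.138$ | $0.45$ |
| 3 | $(4.1,\,4.5]$ | $0.19$ | $0.45$ |
| 4 | $(4.5,\,\infty)$ | $0.3$ | $0.3$ |

### C. Long gaps

**Lemma 2.** *There is a continuous family $Y_\tau$, with $Y_1=B^*$, such that for $\tau\ge\tau''$,*
$$\psi(B,\tau)-\lambda\tau+G\ge\alpha(\tau-1)^2+\operatorname{tr}\big[M_\tau(B-Y_\tau)^\top B^{-1}(B-Y_\tau)\big].$$

*Proof.* The matrix $K$ is obtained by extending the steady smoothing gain to other gap lengths through a Cayley transform. Let
$$\Omega=\frac{12}{\kappa(\kappa+1)}\begin{pmatrix}s&12v\\-\kappa&s\kappa\end{pmatrix},\qquad E_\tau=I+\frac\tau2\Omega,\qquad q=\kappa\det E_\tau=\kappa+6s\tau+3\tau^2 .$$
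Multiplication shows that
$$\Omega\Gamma+\Gamma\Omega^\top=E_1B^*M_1B^*E_1^\top=\begin{pmatrix}12v^2(2w+1)/\kappa^2&sv(w+2)/\kappa\\ sv(w+2)/\kappa&(w^2+4w+1)/144\end{pmatrix}.$$
Choose
$$K=E_\tau^{-1}\Big(I-\frac\tau2\Omega\Big),\qquad Y_\tau=E_\tau^{-1}E_1B^*\operatorname{diag}(1,1/\tau).$$
Both $\Gamma-K\Gamma K^\top$ and $Y_\tau M_\tau Y_\tau^\top$ equal $\tau E_\tau^{-1}(\Omega\Gamma+\Gamma\Omega^\top)E_\tau^{-\top}$, so Lemma 1 applies. Its terms are
$$2\operatorname{tr}(Y_\tau M_\tau)=\frac{\tau}{12q}\Big[2s(\kappa^2-3)+(2\kappa^2+3\kappa-3+2s\kappa)\tau+(\kappa+1+6s\kappa)\tau^2\Big],$$
$$\mathcal E=\frac1{q^2}\Big[\tau\,\Psi(6\tau,\kappa)+\frac3\tau\Psi(2,-2s-\tau)\Big],$$
where
$$\Psi(x,y)=\Gamma_{22}x^2+\frac{\kappa^2+8\kappa+13}{144}xy+\frac{\kappa^3+9\kappa^2+37\kappa+45}{288s\kappa}y^2 .$$
Reducing to a common denominator and using $6s^2=\kappa+2$ gives
$$\frac{\tau^4}{12}+2\operatorname{tr}(Y_\tau M_\tau)-\mathcal E-\lambda\tau+G=\frac{(\tau-1)^2\,\Pi(\tau)}{288\,s\tau q^2},$$
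where $\Pi(\tau)=\sum_{j=0}^7\pi_j\tau^j$ and
$$\begin{aligned}
\pi_0&=-\kappa^3+5\kappa^2-9\kappa-135-180/\kappa,\\
\pi_1&=14\kappa^3+70\kappa^2+42\kappa-270-360/\kappa-s(12\kappa+288+540/\kappa),\\
\pi_2&=3\kappa^3+12\kappa^2-72\kappa-516-675/\kappa+s(192\kappa^2+696\kappa+144-1080/\kappa),\\
\pi_3&=162\kappa^2+726\kappa+678-270/\kappa+s(60\kappa^2+324\kappa-252-1620/\kappa),\\
\pi_4&=57\kappa^2+375\kappa+333-405/\kappa+s(648\kappa+1512),\\
\pi_5&=288(\kappa+2)+s(288\kappa+936),\\
\pi_6&=144(\kappa+2)+432s,\qquad \pi_7=216s.
\end{aligned}$$

For $\kappa\ge\sqrt3$, $s$ increases with $\kappa$ and $s/\kappa$ decreases. It follows that $\pi_2,\dots,\pi_7$ increase, and they are positive at $\kappa=\sqrt3$. Also $d\pi_0/d\kappa\ge-3\kappa^2$ and $d\pi_1/d\kappa\ge42\kappa^2$. Thus $\Pi(\tau)$ increases with $\kappa$ when $\tau\ge0.3$. Since $\pi_0<0$, the ratio $\Pi(\tau)/\tau$ increases with $\tau$. Three evaluations therefore suffice:

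| $\kappa$ | lower bounds of $\pi_0,\dots,\pi_4$ | conclusion |
|---|---|---|
| $\sqrt3$ | $-245,\ -612,\ 47,\ 1913,\ 2997$ | $\Pi(0.55)>25$ |
| $2$ | $-231,\ -450,\ 514,\ 2500,\ 3401$ | $\Pi(0.45)>37$ |
| $2.5$ | $-214,\ -116,\ 1452,\ 3644,\ 4177$ | $\Pi(0.3)>14$ |

Hence $\Pi/(\tau q^2)$ is positive on $[\tau'',\infty)$. It tends to infinity with $\tau$, so its infimum is positive. ∎

### D. Short gaps

**Lemma 3.** *For all $B\succ0$ and $\tau\ge0$,*
$$\psi(B,\tau)\ge\tau\Big(\sqrt{8\Gamma_{12}}-\frac{8\Gamma_{22}}{27\zeta^2}\Big), \tag{7}$$
$$\psi(B,\tau)\ge\tau\sqrt{\tau\Gamma_{22}+5\Gamma_{12}}-\frac{3\Gamma_{22}}{\tau+5\zeta/2}. \tag{8}$$

*Proof.* Let $X=P^{-1}$, and let $x$ be its second column. By (1),
$$-\dot U=2\Gamma_{12}X_{11}+2\Gamma_{22}x_1+x^\top\Gamma x .$$
Every vector $y$ satisfies $a+y^\top Xy\ge2y_1$. Take $y=\sqrt{2\Gamma_{12}}\,(1,2/(3\zeta))$ and use $\eta\ge9/8$. With $u_1=\zeta x_1+x_2$ and $u_2=\zeta x_1$, this gives
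$$a-\dot U\ge\sqrt{8\Gamma_{12}}+\Gamma_{22}\Big(u_1^2-\frac{8u_1}{9\zeta}+\frac{u_2^2}8+\frac{2u_2}{9\zeta}\Big).$$
The bracket is at least $-8/(27\zeta^2)$. Integration proves (7).

Put $t=\tau/\zeta$. For $t\le2$, (7) implies (8) term by term. For $t\ge2$, let
$$D=\eta+t+\frac{t^2}3,\qquad j=\frac{t(1+t/2)}D\in(0,2),\qquad N=j(2-j)\Gamma .$$
Lemma 1 applies with $K=(1-j)I$ and $Y=N/\sqrt{\operatorname{tr}(NM_\tau)}$. Since $\eta\ge1$,
$$\big(2\operatorname{tr}(YM_\tau)\big)^2=2(2-j)(t+2)\,\tau^2\Gamma_{12}\ge\frac{(t+2)(t^2+6t+12)}{t^2+3t+3}\,\tau^2\Gamma_{12}\ge(t+5)\,\tau^2\Gamma_{12}.$$
Moreover,
$$\mathcal E=\frac{\Gamma_{22}}\zeta\cdot\frac{t+12(\eta-1)/t}{D}.$$
The last fraction increases with $\eta$. At $\eta=7/6$, it is at most $3/(t+5/2)$ for $t\ge2$. This proves (8). ∎

**Lemma 4.** *If a gap of length $\tau\le\tau''$ is not exceptional, then $\psi(B,\tau)-\lambda\tau+G\ge\alpha$.*

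*Proof.* A tilde denotes multiplication by $48/s$. Bound (7) reads $\tilde\psi\ge\ell\tau$, with
$$\ell=8\sqrt V-\frac{64g^3}{27wV^2}.$$

*Regime 4.* Put $y=V/w\ge13/18$. One has $\sqrt V\ge w-2.7$, $y\le w-3.77$ and $4g/3\le w(y+7/3)$. Therefore
$$\frac{64g^3}{27wV^2}\le\frac{(y+7/3)^3}{y^2}\le y+7+\frac{34}y,\qquad \tilde\lambda-\ell\le29.83+3r+\frac{34}y .$$
Since $r>7/(y+2)$,
$$\frac{\tilde G}{0.3}-(\tilde\lambda-\ell)>23.5+\frac{72}{y+2}-\frac{34}y=\frac{23.5y^2+85y-68}{y(y+2)}>0 .$$
This covers $0\le\tau\le0.3$.

*Regimes 1–3.* Here $2+\sqrt3<w\le4.5$, and primes on $g$ and $V$ denote derivatives in $w$. Put $z=5\zeta/2$. Then $g\le5.5+10z$, because this is equivalent to
$$g(g-5.5)-12.5\,sV\le0 .$$
The left side is negative at both ends of the interval. It is convex, since $2g'^2>37$, $(2g-5.5)g''>0$ and $12.5(sV)''<34$.

On this interval, $V'/V>1.53$ and $g'/g<1.02$, so $z$ and $\ell$ increase with $w$. Also, $\tilde G$ decreases, $\tilde\lambda$ is convex, and $16g/s>110$. Evaluation at the endpoints gives the bounds $\tilde\lambda\le\lambda_0$, $\tilde G\ge G_0$, $V\ge V_0$, $z\ge z_0$ and $\ell\ge\ell_0$ listed below. For $\tau\le0.55$, (8) now yields
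$$\tilde\psi-\tilde\lambda\tau+\tilde G\ \ge\ \varphi(\tau):=G_0-\lambda_0\tau+\tau\sqrt{110\tau+40V_0}-\frac{5.5+10z_0}{\tau+z_0}.$$

| Regime | $\lambda_0$ | $G_0$ | $V_0$ | $z_0$ | $\ell_0$ | $\varphi(\tau')$ | $\varphi(\tau'')$ |
|---|---|---|---|---|---|---|---|
| 1 | $43.9$ | $30.5$ | $0$ | $0$ | unused | $>0.3$ | $>0.6$ |
| 2 | $44.05$ | $29.79$ | $1$ | $0.152$ | $-170$ | $>0.5$ | $>2.5$ |
| 3 | $45.17$ | $27.55$ | $1.41$ | $0.203$ | $-98$ | $>1.4$ | $>0.3$ |

The second derivative of $\varphi$ is at most $\sqrt{110/\tau}-20/(\tau+z_0)^2$, which is negative on $[0.138,0.55]$. Hence $\varphi>0.3$ on $[\tau',\tau'']$.

In regimes 2 and 3, the gaps $\tau\le\tau'$ are covered by (7), because $G_0-(\lambda_0-\ell_0)\tau'>0.2$. In regime 1, the gaps $\tau<\tau'$ are exceptional. ∎

### E. Nearly simultaneous measures, and the end of the proof

Suppose that $(\chi_k,\chi_{k+1})\ne(1,1)$, so that regime 1 holds. Write $\tau=\tau_k$.

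*Case $(0,0)$.* Here $\tau<2/7$, and $\tilde R_k\ge30.5-43.9\tau>17$.

*Case $(1,0)$.* Again $\tau<2/7$. One has $\operatorname{tr}(M_\tau B)+U(B)\ge2\sqrt{\operatorname{tr}(M_\tau\Gamma)}\ge2\sqrt{\tau^3\Gamma_{22}/3}$. Therefore
$$\tilde R_k\ge10.8-43.9\tau+2\sqrt{110\tau^3/3}.$$
The right side decreases on $[0,2/7]$ and exceeds $0.1$ at $2/7$.

*Case $(0,1)$.* Here $\tau\ge2/7>\eta\zeta=\Gamma_{11}/\Gamma_{12}$, so
$$U(A_{k+1})\le\operatorname{tr}(\Gamma Q_\tau^{-1})=\frac{4\Gamma_{22}}\tau-\frac{12(\tau\Gamma_{12}-\Gamma_{11})}{\tau^3}\le\frac{4\Gamma_{22}}\tau .$$
Consequently,
$$\tilde R_k\ge4.89\tau^4-43.9\tau+50.2-8.92/\tau .$$
On $[2/7,0.8]$, one has $43.9\tau+8.92/\tau<47$. On $[0.8,\infty)$ the right side is convex. At $1.25$ its value exceeds $0.12$ and its derivative lies in $(0,0.02)$. It thus exceeds $0.1$ for all $\tau\ge2/7$, and it grows like $\tau^4$.

In all three cases, $R_k\ge\alpha(1+\tau_k)^2$. Together with Lemmas 2 and 4, this proves part 1 of Proposition 1.

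For part 2, only the case $\chi_k=\chi_{k+1}=1$ remains. Choose $\delta_1<\min(\delta/2,0.4)$ such that $\|Y_\tau-B^*\|\le\delta/4$ whenever $|\tau-1|\le\delta_1$. If $|\tau_k-1|>\delta_1$, part 1 gives the result. Otherwise $\|B_k-Y_{\tau_k}\|\ge\delta/4$. The trace in Lemma 2 is then at least $\alpha\|B_k-Y_{\tau_k}\|^2/\|B_k\|$, which is bounded away from zero. ∎

## IV. The Optimal Order of the Measures

### A. Overview of the results

The sensors are now prescribed and their order is free. They are numbered in the order of use. Define
$$S=\min\Big\{\sum_{k=1}^nh_k\,\mu(h_k,v_k)\ :\ h_k>0,\ \sum_kh_k=T\Big\}. \tag{9}$$
This quantity does not depend on the order. It is the cost that would result if each sensor worked in its own steady state.

**Theorem 2.** *Fix $h,v>0$ and $P_0\succ0$. There are $\varepsilon,\alpha,C>0$ such that the following holds for every $n$, for $T=nh$ and for all variances in $[v-\varepsilon,v+\varepsilon]$.*

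1. *For every order and all instants,*
$$J\ \ge\ S+\alpha\sum_{k=1}^{n-1}(v_{k+1}-v_k)^2-C .$$
2. *The minimizer $(h_k)$ of (9) is the unique sequence of sum $T$ for which $\partial_h(h\mu)(h_k,v_k)$ does not depend on $k$. If $(v_k)$ is monotone, the schedule $t_1=0$, $\tau_k=h_k$ has cost $J\le S+C$.*

**Corollary 2.** *Suppose that the sensors are of two types, with variances $v'\ne v''$ in this interval. An optimal schedule changes type at most $2C/(\alpha(v'-v'')^2)$ times, whatever $n$ is. If the type changes at a fixed positive fraction of the measures, the excess cost grows at least linearly in $n$, however the instants are chosen.*

Differentiating (3) gives, at $h=1$,
$$\partial_h^2(h\mu)=\frac{s\,p_6(w)}{192w^2\kappa^3}>0,$$
where $p_6$ is given in the Appendix. By scaling, $h\mu(h,v)$ is strictly convex in $h$.

For $(\lambda',v')$ near $(\lambda,v)$, the function
$$\mathcal G(\lambda',v')=\max_{m>0}\ m\big(\lambda'-\mu(m,v')\big)$$
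and its maximizer are therefore smooth. The intermediate value theorem gives $\lambda'=\lambda+O(\varepsilon)$ for which the maximizers $h_k$ associated with the $v_k$ sum to $T$. By strict convexity they form the unique solution of (9), and
$$S=\lambda'T-\sum_k\mathcal G(\lambda',v_k). \tag{10}$$

The proof constructs one storage function that is exact for all these sensors at once. It is valid only near the steady state, and Proposition 1 controls the other states.

### B. One measure near the steady state

By (1), $\det P$ has derivative $a$ between measures, while
$$\mathcal I(P)=\big(b-c^2/2,\ a-2bc+2c^3/3\big)$$
is constant. A measure $A\to B$ close to $A^*\to B^*$, with its variance $v'$, can be written uniquely as
$$A,B=\begin{pmatrix}u(b\pm um/2)&b\pm um/2\\ b\pm um/2&c\pm m/2\end{pmatrix},\qquad v'=\frac{b^2}m-\frac{u^2m}4 .$$
Here $b$ and $c$ denote midpoint values. For any function of the covariance, let $\Delta$ denote its value at $A$ minus its value at $B$, and let a bar denote the mean of the two values. With $e=u-c$ and $f=b-c^2/2-m^2/12$,
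$$\Delta\mathcal I=m\,(e,\ e^2-2f),\qquad \bar{\mathcal I}=\Big(f-\frac{m^2}{24},\ \frac{c^3}6-\frac{cm^2}{12}-cf+e\Big(b-\frac{m^2}2\Big)\Big). \tag{11}$$
Since $6s^2>1$, the pair $(\bar{\mathcal I},\Delta\mathcal I)$ is a system of local coordinates for measures.

Comparison with (2) shows that $\Delta\mathcal I=0$ exactly for steady states, with period $m$. Let $\mathcal I^\circ(v')$ be the invariant of the steady state whose period attains $\mathcal G(\lambda',v')$. For fixed $\lambda'$, the map $v'\mapsto\mathcal I^\circ(v')$ is a regular curve.

Define
$$\mathcal L=\mathcal G(\lambda',v')+\Delta(\det P-\lambda'P_{22})=\mathcal G(\lambda',v')+m(cu^2-ub-\lambda').$$
On steady states, $\mathcal L=\mathcal G-m(\lambda'-\mu(m,v'))\ge0$, with equality on the curve $\mathcal I^\circ$.

**Lemma 5.** *Let $\lambda'=\lambda$. There are local coordinates $(\xi,\nu)$ on the plane of invariants, centered at $\mathcal I(B^*)$, and a smooth function $\Phi_0$ on this plane, such that*
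$$\mathcal L-\Delta\Phi_0=a_0\bar\nu^2+a_1\bar\nu\,\Delta\xi+Z(\Delta\xi,\Delta\nu)+\text{terms of order at least }3 .$$
*Here $a_0>0$, the quadratic form $Z$ is positive definite, and $a_1^2<4a_0Z(1,0)$.*

Lemma 5 is proved in the Appendix.

**Proposition 2.** *There is a function $\Phi$, smooth in $\mathcal I$ and $\lambda'$, such that $W(P)=\lambda'P_{22}-\det P+\Phi(\mathcal I(P))$ satisfies*
$$\mathcal G(\lambda',v')-W(A)+W(B)\ge\alpha\Big(|\mathcal I(A)-\mathcal I^\circ(v')|^2+|\mathcal I(B)-\mathcal I^\circ(v')|^2\Big) \tag{12}$$
*for all $(\lambda',v',B)$ near $(\lambda,v,B^*)$. Between measures, $\dot W=\lambda'-a$.*

*Proof.* By Lemma 5, the curve $\mathcal I^\circ$ is tangent to $\{\nu=0\}$ when $\lambda'=\lambda$. Modify the coordinates, smoothly in $\lambda'$, so that the curve is exactly $\{\nu=0\}$. This can be done without changing their differential at the base point.

On the set $\{\bar\nu=\Delta\xi=\Delta\nu=0\}$, the function $\mathcal L-\Delta\Phi_0$ vanishes together with its derivatives in $\bar\xi$ and $\bar\nu$. Let $k_1(\bar\xi)$ and $k_2(\bar\xi)$ be its derivatives there in $\Delta\xi$ and $\Delta\nu$. For a constant $a_2$, put
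$$\Phi=\Phi_0+\int_0^\xi k_1+k_2(\xi)\,\nu-\frac{a_2}2\nu^2 .$$
A difference across a measure equals the differential at the midpoint up to third order. Hence $\mathcal L-\Delta\Phi$ vanishes to first order on the above set. At the base point, its quadratic term in the transverse variables is
$$a_0\bar\nu^2+\bar\nu\,(a_1\Delta\xi+a_2\Delta\nu)+Z(\Delta\xi,\Delta\nu).$$

Choose $a_2$ so that $a_1\Delta\xi+a_2\Delta\nu$ is proportional to the $Z$-inner product with $(1,0)$. By the Cauchy–Schwarz inequality, its square is at most $a_1^2Z(\Delta\xi,\Delta\nu)/Z(1,0)$. The quadratic term is therefore positive definite.

By continuity and Taylor's formula, $\mathcal L-\Delta\Phi\ge\alpha(\bar\nu^2+\Delta\xi^2+\Delta\nu^2)$ in a neighborhood, uniformly in $\lambda'$. This is the left side of (12). The two differences on its right side are smooth and vanish when $\bar\nu=\Delta\xi=\Delta\nu=0$, so (12) follows. The formula for $\dot W$ follows from (1). ∎

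### C. The general case: proof of Theorem 2

*Lower bound.* Step $k$ consists of measure $k$ and the gap after it. For $1\le k\le n$, put
$$R'_k=R_k+(\lambda-\lambda')\tau_k+\mathcal G(\lambda',v_k)-G-\Gamma_{11}/v_k .$$
By (3), $\mathcal G(\lambda,v)=G+\Gamma_{11}/v$, so $|R'_k-R_k|\le C\varepsilon(1+\tau_k)$. By Proposition 1, $R_0+(\lambda-\lambda')\tau_0\ge-C$. Equations (5) and (10) then give
$$J-S\ge\sum_{k=1}^nR'_k-C. \tag{13}$$

Fix $\delta$ so small that Proposition 2 applies to step $k$ whenever $d_k\le\delta$ and $\varepsilon\le\delta$. For such a step,
$$R'_k=\big[\mathcal G(\lambda',v_k)-W(A_k)+W(B_k)\big]+(W+U)(A_k)-(W+U)(A_{k+1}). \tag{14}$$

Let $\delta'<\delta$. Call a step *far* if $d_k>\delta$, and *near* if $d_k\le\delta'$. Consider a maximal run of steps that are not far. If it contains near steps, its *core* extends from the first of them to the last.

Sum (14) over a core $\{i,\dots,j\}$. Both $A_i$ and $A_{j+1}$ lie within $O(\delta'+\varepsilon)$ of $A^*$. Since $\mathcal I(B_k)=\mathcal I(A_{k+1})$, inequality (12) at steps $k$ and $k+1$ controls $|\mathcal I^\circ(v_{k+1})-\mathcal I^\circ(v_k)|^2$, and hence $(v_{k+1}-v_k)^2$. Thus
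$$\sum_{k=i}^jR'_k\ge\alpha\sum_{k=i}^{j-1}(v_{k+1}-v_k)^2-C_1(\delta'+\varepsilon),$$
where $C_1$ does not depend on $\delta'$ or $\varepsilon$.

Choose $\delta'$ with $2C_1\delta'\le\alpha_\delta/4$. One may assume $\alpha_{\delta'}\le\alpha_\delta$. Then choose $\varepsilon\le\delta'$ so small that $|R'_k-R_k|\le\alpha_{\delta'}(1+\tau_k)/2$. By Proposition 1, every step outside the cores has $R'_k\ge\alpha_{\delta'}/2$, and every far step has $R'_k\ge\alpha_\delta/2$.

Consecutive cores are separated by a far step. The far steps therefore pay for the boundary terms of all cores but one, and each step outside the cores keeps at least $\alpha_{\delta'}/4$. Any difference $(v_{k+1}-v_k)^2$ not yet counted is at most $4\varepsilon^2$ and involves such a step. After decreasing $\alpha$ if necessary, (13) proves part 1.

*Upper bound.* For the proposed schedule, the map $A_k\mapsto A_{k+1}$ is the Riccati map with parameters $(h_k,v_k)$. Its fixed point $A^\circ_k$ is a Lipschitz function of $v_k$.

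By Section II-B, the map with parameters $(1,v)$ is a contraction on a ball around $A^*$, in a suitable norm. Its iterates from $P_0$ enter the interior of this ball. If $\varepsilon$ is small, all the perturbed maps contract the ball into itself with a common ratio $\rho<1$, and $A_k$ enters it after a bounded number of steps. From then on,
$$\|A_{k+1}-A^\circ_{k+1}\|\le\rho\|A_k-A^\circ_k\|+C|v_{k+1}-v_k| .$$
For a monotone order, $\sum_k|v_{k+1}-v_k|\le2\varepsilon$, so $\sum_k\|A_k-A_k^\circ\|\le C$. Step $k$ costs $h_k\mu(h_k,v_k)+O(\|A_k-A^\circ_k\|)$. Summation gives $J\le S+C$. ∎

## V. Conclusion and Perspectives

For the position variance of an integrated Brownian motion, the best long-run use of a given rate of measures and a given mean precision is regular sampling with identical sensors. This holds at every noise level. When the sensors are prescribed and slightly unequal, they should be used in sorted order, each with the gap given by (9).

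Both theorems leave an additive constant, so they do not determine the exact instants for small $n$. The width $\varepsilon$ in Theorem 2 is not explicit, and it remains open whether sorting is optimal for sensors of very different quality. The velocity variance and models of higher order are also left open.

## Appendix: Proof of Lemma 5

Write $m=1+\delta_1$, $u=s(1+\delta_2)$, $c=s(1+\delta_2-\delta_3)$ and $b=(w+1)/12+\delta_4$. At the base point,
$$\mathcal G=\lambda-\mu,\qquad \partial_v\mathcal G=-\partial_v\mu=-\frac{3w-1}{2s\kappa}.$$
Define $\vartheta$ by $\partial_v^2\mathcal G=864s\vartheta/(w\kappa)$, and put $\phi=(w+1)(3w-1)/(2w\kappa)$. The function
$$\mathcal L-s^2\phi\,\Delta\mathcal I_1-\tfrac12s(\phi+1)\,\Delta\mathcal I_2$$
has zero differential there. Its quadratic term is $s\mathcal Q/(48w\kappa)$, where
$$\begin{aligned}
\mathcal Q={}&w\kappa\big[20w\delta_2^2-8w\delta_2\delta_3-8w\delta_3^2-48\delta_2\delta_4-12\delta_1^2\big]\\
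&+(3w-1)\big[6w\delta_2^2-2w(w+1)(\delta_2^2-2\delta_2\delta_3+2\delta_3^2)\\
&\qquad\qquad\quad+48(w+1)\delta_1\delta_4-144\delta_4^2-(w+1)(w+7)\delta_1^2\big]\\
&+\vartheta\big[24(w+1)\delta_4-12w\delta_2-(w^2+8w+1)\delta_1\big]^2 .
\end{aligned}$$

Assign the coordinates $x=(x_1,x_2)$ to the invariant of the steady state with $m=1+x_1$ and $u=s(1+x_2)$. Linearizing (11) gives
$$\delta_1=\bar x_1+y_1,\qquad \delta_2=\bar x_2+y_2,\qquad \delta_3=\frac{(w-1)y_2-3y_1}4,$$
$$\delta_4=\frac{\bar x_1+w\bar x_2}6+\frac{3(w+2)y_1+w(5-w)y_2}{24},$$
where
$$y=s\,\mathbf T\Delta x,\qquad \mathbf T=\begin{pmatrix}1&-\frac{w-1}2\\[2pt] \frac{3w-2}{w(w-1)}&-\frac32\end{pmatrix}.$$
Substitution yields $\mathcal Q=\bar x^\top\mathbf A\bar x+\bar x^\top\mathbf By+y^\top\mathbf Zy$. With
$$\mathbf a=(3-4w-w^2,\ 4w\kappa)^\top,\qquad \mathbf b=(2w^2+w+5,\ -w^3+4w^2-7w)^\top,$$
the matrices are as follows, a star denoting a symmetric entry:
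$$\mathbf A=\begin{pmatrix}-3w^3-11w^2+15w+3&12w^3-8w^2+8w\\ *&-6w^3-6w^2-4w\end{pmatrix}+\vartheta\,\mathbf a\mathbf a^\top,$$
$$\mathbf B=\begin{pmatrix}12w^3-16w^2+26w+6&-6w^4+32w^3-18w^2+16w\\-3w^3-32w^2+31w&9w^4-21w^3-13w^2-7w\end{pmatrix}+2\vartheta\,\mathbf a\mathbf b^\top,$$
$$\mathbf Z=\frac14\begin{pmatrix}-12w^3-29w^2+53w+16&12w^4-17w^3-70w^2+67w\\ *&-8w^5+55w^4-73w^3-27w^2-11w\end{pmatrix}+\vartheta\,\mathbf b\mathbf b^\top .$$

Six polynomials in $w$ are needed. Each is indexed by its degree and listed by its coefficients, starting from the leading one.

| | coefficients |
|---|---|
| $p_3$ | $10,\ 44,\ -26,\ -24$ |
| $p_4$ | $21,\ -79,\ 43,\ -31,\ 6$ |
| $p_5$ | $63,\ -138,\ 134,\ -32,\ 71,\ 6$ |
| $p_6$ | $21,\ 45,\ -240,\ -78,\ -135,\ 309,\ -18$ |
| $p_{11}$ | $2060$, $44625$, $-129165$, $-26188$, $-83506$, $767028$, $-1194824$, $317494$, $48534$, $-153077$, $19781$, $-858$ |
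| $p_{12}$ | $2528$, $-11633$, $-833$, $59067$, $7445$, $-360517$, $657297$, $-482495$, $91111$, $55610$, $-55668$, $6888$, $-288$ |

The polynomials $p_3,p_6,p_{11},p_{12}$ are positive for $w\ge3.7$. For the first three, all partial results of Horner's scheme are positive at $3.7$, and so remain positive beyond it. For $p_{12}$, the cubic partial result $2528w^3-11633w^2-833w+59067$ is increasing for $w\ge3.7$ and exceeds $24779$ there. All later partial results are positive at $3.7$, so the same argument applies.

Since $\mathcal L$ vanishes along a curve of steady states, $\mathbf A$ is singular. Its determinant is $2w(\vartheta p_6-p_5)$. Hence $\vartheta=p_5/p_6$, and then
$$x^\top\mathbf Ax=\frac{2w}{p_6}\,\nu^2,\qquad \nu=p_3x_1+p_4x_2 .$$
Put $\mathbf n=(p_4,-p_3)^\top$ and $\gamma=(\mathbf{BT})_{21}-(\mathbf{BT})_{12}$. Expansion gives the identities
$$\det\mathbf Z=\frac{w\,p_{11}}{4p_6},\qquad (\mathbf{Tn})^\top\mathbf Z\,(\mathbf{Tn})-\frac{p_6\gamma^2}{8w}=\frac{p_{12}}{w\kappa^2}. \tag{15}$$
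Both right sides are positive. Thus $\mathbf Z$ has a positive determinant and takes a positive value, so $\mathbf Z\succ0$. Also, $\det\mathbf T=-1/w\ne0$.

Write $x=\xi\mathbf n+\nu\mathbf n'$, where $\mathbf n'$ is any vector on which $\nu=1$. Then $\det(\mathbf n,\mathbf n')=1$. Consequently, $\bar x^\top\mathbf By$ equals $s\gamma\,\bar\nu\,\Delta\xi$ plus the difference $\Delta$ of a quadratic function of $x$. Include that function, with the factor $s/(48w\kappa)$, in $\Phi_0$, together with the linear function of $\mathcal I$ subtracted above. Up to this positive factor, the remaining quadratic term is
$$\frac{2w}{p_6}\,\bar\nu^2+s\gamma\,\bar\nu\,\Delta\xi+s^2(\mathbf T\Delta x)^\top\mathbf Z\,(\mathbf T\Delta x).$$
The second identity in (15) gives $a_1^2<4a_0Z(1,0)$. ∎
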